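# Random Polling Removes the Connectivity Cost of Asynchrony in Delay-Free Resilient Consensus

Claude

*Autonomous unpublished manuscript*

**Abstract.** Networks of autonomous devices must agree without a common clock, even when up to $F$ devices misbehave. Senejohnny, Sundaram, De Persis and Tesi showed that a self-triggered ternary protocol with delay-free readings reaches accuracy $3\varepsilon$ if all pairs of normal nodes have $3F+1$ common neighbors. We let each node draw its polling intervals uniformly from the range that the protocol allows. We assume that this range is nondegenerate and that the misbehaving nodes see the past but not the future. Approximate consensus then holds almost surely if and only if the graph is $(F+1,F+1)$-robust, which is the condition known for synchronous networks. The accuracy bound is in general exponential in the network size, but $2F+1$ common neighbors give the sharp accuracy $2\varepsilon$. In both cases the expected settling time is at most linear in the initial disagreement. Adding short control pulses gives exact asymptotic consensus. We also determine the exact graph conditions under worst-case timing.

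## 1 Introduction

In a network system each unit acts on data supplied by other units, so a few faulty or compromised ones can mislead all the rest. Resilient consensus is the basic model of this difficulty: the normal nodes must agree on a value in the range of their initial states although up to $F$ nodes misbehave. The standard tool is the family of *mean subsequence reduced* (MSR) algorithms, in which a node ignores the most extreme values it receives.

The synchronous theory is well understood. If a misbehaving node shows the same value to all its neighbors, the exact condition for the weighted MSR algorithm is $(F+1,F+1)$-robustness of the graph [2]. If it can show different values to different neighbors, the normal nodes must induce an $(F+1)$-robust subgraph [2,3]. For complete graphs with $n$ nodes, these conditions read $n\ge 2F+1$ and $n\ge 3F+1$.

Asynchrony blurs this distinction, since a node can change its value between the readings of two neighbors [4,5]. Dibaji, Ishii and Tempo [5] had the idea of countering this attack with random update times, and they recovered the synchronous condition for quantized consensus in discrete time. A multi-hop extension is given in [6]. These results use a common time grid, on which all normal nodes update simultaneously with positive probability. A related use of random scheduling in message-passing systems appears in [7].

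Independent clocks in continuous time were treated by Senejohnny, Sundaram, De Persis and Tesi [1], using the ternary controllers of [8]. Their main theorem gives accuracy $3\varepsilon$ when all pairs of normal nodes share $3F+1$ neighbors. They lower this to $2F+1$ when errors affect only data acquisition or timing. Matsume, Wang and Ishii [9] proved that $(2F+1)$-robustness suffices for a broadcast variant with bounded delays, with an error bound exponential in $n$. They also remark, without proof, that an exact condition in terms of $(F+1,F+1)$-robustness is available without delays. For an asynchronous event-triggered algorithm in discrete time with Byzantine nodes, Yuan and Ishii [10] obtained the second synchronous condition above.

This paper shows that the first, weaker condition can be attained with independent clocks and generic causal misbehavior. The protocol of [1] lets each node choose its next polling time from an interval, and it is enough to make this choice at random. With delay-free readings, we prove the following.

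- Under random timing, $(F+1,F+1)$-robustness is necessary and sufficient for almost sure approximate consensus, with an accuracy bound exponential in $n$ (Theorem 1).
- Under random timing, $2F+1$ common neighbors give accuracy $2\varepsilon$. Both constants are optimal (Theorem 2).
- If short control pulses are also allowed, consensus is asymptotically exact on every $(F+1,F+1)$-robust graph (Theorem 3).
- Under worst-case timing, the exact condition is $(F+1)$-robustness of the normal subgraph. It relaxes to $(F+1,F+1)$-robustness for data acquisition or timing errors (Theorem 4).

On the technical side, we use the shrinking-sets method of [2]. Simultaneous updates now have probability zero, so a different source of progress is needed. We show that at *every* instant some extreme normal node would move inward if it polled, although the misbehaving nodes control which one. A stochastic intensity argument, in the spirit of the principle that Poisson arrivals see time averages [11], shows that they cannot keep dodging the polls.

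## 2 System definition and main results

Let $\mathcal G$ be a directed graph on $n\ge2$ nodes. The undirected graphs of [1] are a special case. Node $i$ can read the set $\mathcal Q_i\not\ni i$ of its neighbors. Put
$$d_i=\max\{1,|\mathcal Q_i|\},\qquad d=\max_i d_i,\qquad \underline d=\min_i d_i .$$
Each node has a state $x_i\in\mathbb R$ with $\dot x_i=u_i$, and an output $z_i(t)\in\mathbb R$ that its neighbors read without delay. It becomes active at a deterministic time $t_0^i\in[0,t_{\rm init}]$. Before that time it is at rest and is ignored by the others.

The nodes are divided into a nonempty normal set $\mathcal N$ and a misbehaving set $\mathcal M$. Write
$$x_m(t)=\min_{i\in\mathcal N}x_i(t),\qquad x_M(t)=\max_{i\in\mathcal N}x_i(t),\qquad R(t)=x_M(t)-x_m(t),$$
and $T(c)=\inf\{t\ge0:R(t)<c\}$. By Lemma 1 below, the intervals $[x_m(t),x_M(t)]$ are nested. Thus the normal nodes never leave the convex hull of their initial values, and $R(t)<c$ for all $t>T(c)$. *Approximate consensus* means that $T(c)<\infty$ for a constant $c$ that does not depend on the initial values or on the misbehavior.

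### 2.1 Coordination protocol

We recall the protocol of [1], which has a parameter $\varepsilon>0$.

*(i) Data acquisition and transmission.* A normal node $i$ outputs $z_i=x_i$ and polls its neighbors at times $t_0^i<t_1^i<\cdots$.

*(ii) Control logic.* Among its active neighbors with output strictly above $x_i(t)$, node $i$ discards the $F$ largest, or all of them if there are fewer than $F$. It does the same with the smallest outputs strictly below $x_i(t)$. Let $\mathcal D_i(t)$ be the set of remaining active neighbors. For every $t$, define
$$\operatorname{ave}_i(t)=\sum_{j\in\mathcal D_i(t)}\big(z_j(t)-x_i(t)\big).$$
On $[t_k^i,t_{k+1}^i)$ the control is
$$u_i(t)=\begin{cases}\operatorname{sign}(\operatorname{ave}_i(t_k^i))&\text{if }|\operatorname{ave}_i(t_k^i)|\ge\varepsilon,\\0&\text{otherwise.}\end{cases}\tag{1}$$

*(iii) Timing.* Let $\tau_i=\varepsilon/(4d_i)$ and fix a dwell time $\delta_i\in(0,\tau_i]$. The polling times satisfy
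$$\delta_i\le t_{k+1}^i-t_k^i\le \ell_k^i:=\frac{\max\{\varepsilon,|\operatorname{ave}_i(t_k^i)|\}}{4d_i}.\tag{2}$$
We put $\delta=\min_{i\in\mathcal N}\delta_i$ and $\bar\tau=\varepsilon/(4\underline d)$.

Under *generic misbehavior*, the outputs of the nodes in $\mathcal M$ are arbitrary. Under *data acquisition or timing misbehavior*, these nodes may use wrong readings or polling times, but they still satisfy $z_j=x_j$ and $|u_j|\le1$.

### 2.2 Assumptions and main results

For a set $S$ of nodes, let $X(S)$ consist of the nodes of $S$ that have at least $F+1$ neighbors outside $S$.

**Definition 1** ([2]). A graph is *$(F+1)$-robust* if $X(S_1)\cup X(S_2)\neq\emptyset$ for all disjoint nonempty sets $S_1,S_2$. It is *$(F+1,F+1)$-robust* if all such sets satisfy $X(S_1)=S_1$, or $X(S_2)=S_2$, or $|X(S_1)|+|X(S_2)|\ge F+1$.

**Assumption 1.** The set $\mathcal M$ is fixed and $|\mathcal M|\le F$.

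**Assumption 2** (Random timing). For some $\eta\in(0,1/2]$, every normal node has $\eta\tau_i\le\delta_i\le(1-\eta)\tau_i$ and uses
$$t_{k+1}^i-t_k^i=\delta_i+\theta_k^i(\ell_k^i-\delta_i),$$
where the $\theta_k^i$ are independent and uniform on $[0,1]$.

**Assumption 3** (Causality). For $j\in\mathcal M$, the output $z_j(t)$ is a measurable function of $t$, of the polling history of the normal nodes before $t$, and of a random seed independent of the $\theta_k^i$. This function may depend on the graph and on all initial data.

**Assumption 4** (Design). For all distinct $i,j\in\mathcal N$, the sets $\mathcal Q_i\cup\{i\}$ and $\mathcal Q_j\cup\{j\}$ have at least $2F+1$ elements in common.

Any dwell times $\delta_i<\tau_i$ fit Assumption 2 for some $\eta$, and every realization is a run of the protocol of [1].

Assumption 3 lets the misbehaving nodes collude, observe all states, move arbitrarily fast and react immediately after any poll. It only denies them advance notice of a poll. It holds, for example, when $z_j=f_j(x_j)$ as in [1], with $f_j$ measurable and $u_j$ causal.

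Assumption 4 is weaker than requiring $2F+1$ common neighbors.

**Theorem 1.** *Consider the protocol (1)–(2) with generic misbehavior, under Assumptions 1–3. If $\mathcal G$ is $(F+1,F+1)$-robust, then*
$$\mathbb E\,T(c)\le t_{\rm init}+K\,R(0)\qquad\text{for }c=3\eta^{-1}(42d)^{n-1}\varepsilon,$$
*where $K$ depends only on $n$ and $\eta$.*

*If $\mathcal G$ is not $(F+1,F+1)$-robust, then for every $R_0>0$ there are initial values and a set of at most $F$ misbehaving nodes with constant states such that $R(t)\equiv R_0$ under every timing.*

**Theorem 2.** *Consider the protocol (1)–(2) with generic misbehavior, under Assumptions 1–4. Then*
$$\mathbb E\,T(2\varepsilon)\le t_{\rm init}+C\,n\,(d/\underline d)\,R(0),$$
*where $C$ depends only on $\eta$. In particular, almost surely $|x_i(t)-x_j(t)|<2\varepsilon$ for all $i,j\in\mathcal N$ from some finite time on.*

The residual error in Theorem 1 comes from the dead zone in (1). Consider instead, for $t\in[t_k^i,t_{k+1}^i)$,
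$$u_i(t)=\begin{cases}\operatorname{sign}(\operatorname{ave}_i(t_k^i))&\text{if }t-t_k^i<|\operatorname{ave}_i(t_k^i)|/(4d_i),\\0&\text{otherwise.}\end{cases}\tag{3}$$
This agrees with (1) outside the dead zone. Polls are still at least $\delta_i$ apart, but the control pulses can be arbitrarily short.

**Theorem 3.** *Consider the protocol (2)–(3) with generic misbehavior, under Assumptions 1–3. If $\mathcal G$ is $(F+1,F+1)$-robust, the normal states converge almost surely to a common limit. Moreover, $\mathbb E R(t)$ decays exponentially, at a rate that may depend on $R(0)$. If $\mathcal G$ is not $(F+1,F+1)$-robust, the negative conclusion of Theorem 1 holds.*

The last result involves no randomness. Call a timing rule *deterministic* if $t_{k+1}^i-t_k^i$ is a function of $i$, $k$ and $\operatorname{ave}_i(t_0^i),\dots,\operatorname{ave}_i(t_k^i)$. Periodic polling and the self-triggered choice $\ell_k^i$ are examples.

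**Theorem 4.** *Consider the protocol (1)–(2) under Assumption 1, and let $B=(42d)^{n-1}$. Every run satisfies $T(B\varepsilon)\le t_{\rm init}+B\,R(0)$ in each of the following cases:*

*(a) the misbehavior is generic and the subgraph induced by $\mathcal N$ is $(F+1)$-robust;*

*(b) the misbehavior is in data acquisition or timing and $\mathcal G$ is $(F+1,F+1)$-robust.*

*If the graph condition in (a) fails, then for every deterministic timing rule and every $R_0>0$ there are initial values, activation times and open-loop controls of $\mathcal M$ such that $R(t)\equiv R_0$. If the graph condition in (b) fails, the negative conclusion of Theorem 1 holds with data acquisition errors only.*

The condition in (a) follows from that of [1]. Indeed, given disjoint nonempty $S_1,S_2\subseteq\mathcal N$, a node of $S_1$ and a node of $S_2$ then share $2F+1$ normal neighbors. At least $F+1$ of these lie outside $S_1$, or at least $F+1$ lie outside $S_2$. It also follows from the $(2F+1)$-robustness used in [9], which is Definition 1 with $2F+1$ in place of $F+1$. For $F\ge1$, the complete graph on $3F+1$ nodes satisfies the condition in (a) for every $\mathcal M$, but neither of these earlier conditions.

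## 3 Monotonicity properties

This section uses only Assumption 1. Here and below, every statement about low values has a mirror image for high values, which we use without comment. Lemmas 1 and 2 hold for both control laws. For the law (1), Lemma 1(c) is Lemma 1 of [1].

**Lemma 1.** *Let $i\in\mathcal N$.*

*(a) $z_j(t)\in[x_m(t),x_M(t)]$ for all $j\in\mathcal D_i(t)$.*

*(b) Suppose that $u_i(t)=-1$ with $t\in[t_k^i,t_{k+1}^i)$, and let $\lambda=|\operatorname{ave}_i(t_k^i)|/(4d_i)$. Then the descent within this polling interval lasts at most $\lambda$, and*
$$x_i(t_k^i)-x_m(t_k^i)\ge4\lambda,\qquad x_i(t)-x_m(t)\ge2\lambda>0 .$$

*(c) $x_m$ is nondecreasing and $x_M$ is nonincreasing.*

*Proof.* Outputs below $x_m(t)$ come from $\mathcal M$. There are at most $F$ of them, so all are discarded. This proves (a).

The bound on the duration in (b) follows from (1)–(3). The first inequality follows from (a). The second follows from the first, because $t-t_k^i\le\lambda$ and both $x_i$ and $x_m$ are 1-Lipschitz.

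By (b), a node at the minimum never has $u_i=-1$. Hence the piecewise linear function $x_m$ has a nonnegative right derivative. ∎

**Lemma 2.** *Let $t\ge t_{\rm init}$, $\mu\le x_m(t)$, $i\in\mathcal N$ and $h=x_i(t)-\mu$. If $F+1$ neighbors of $i$ have outputs at least $\mu+y$, where $y>h$, then $\operatorname{ave}_i(t)\ge y-d_ih$.*

*Proof.* One of these neighbors is retained and contributes at least $y-h$. Every other retained neighbor contributes at least $-h$, by Lemma 1(a). ∎

**Lemma 3.** *Let $\mathcal G$ be $(F+1,F+1)$-robust, let $L,U\subseteq\mathcal N$ be disjoint and nonempty, and let $\mathcal M=\mathcal M^-\sqcup\mathcal M^+$. Then some node of $L$ has $F+1$ neighbors in $(\mathcal N\setminus L)\cup\mathcal M^+$, or some node of $U$ has $F+1$ neighbors in $(\mathcal N\setminus U)\cup\mathcal M^-$.*

*Proof.* Apply Definition 1 to $S_1=L\cup\mathcal M^-$ and $S_2=U\cup\mathcal M^+$. In each of the three cases, $X(S_1)\cup X(S_2)$ contains a normal node. ∎

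We measure progress as follows. Fix a reference time $\sigma_0\ge t_{\rm init}$ and put $\mu=x_m(\sigma_0)$, $\nu=x_M(\sigma_0)$. For $t\ge\sigma_0$ and $0<b\le(\nu-\mu)/2$, define the disjoint sets
$$L(t,b)=\{i\in\mathcal N:x_i(t)<\mu+b\},\qquad U(t,b)=\{i\in\mathcal N:x_i(t)>\nu-b\},$$
and let $\phi(t,b)=|L(t,b)|+|U(t,b)|$. If either set is empty, then $R(t)\le R(\sigma_0)-b$.

The *split at time $t$* is the partition of $\mathcal M$ in which $\mathcal M^+$ consists of the nodes with $z_j(t)\ge(\mu+\nu)/2$.

A *stage* is an interval $[\sigma,\sigma+2a]$ such that

- $\sigma\ge\sigma_0$, $a\ge\bar\tau$ and $b:=42da\le(\nu-\mu)/2$;
- the sets $L=L(\sigma,b)$ and $U=U(\sigma,b)$ are nonempty.

The stage *succeeds* if $\phi(\sigma+2a,a)<\phi(\sigma,b)$. It is *tight* if $x_i(\sigma)<\mu+3a$ on $L$ and $x_i(\sigma)>\nu-3a$ on $U$.

**Lemma 4.**

*(a) Throughout a stage, $x_j\ge\mu+b/2$ for $j\in\mathcal N\setminus L$. The stage succeeds if $x_i(\sigma+2a)\ge\mu+a$ for some $i\in L$.*

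*(b) A stage that is not tight succeeds.*

*(c) Throughout a tight stage, every $i\in L$ has $x_i<\mu+5a$. Whenever $F+1$ of its neighbors have outputs at least $\mu+b/2$, it has $\operatorname{ave}_i\ge16da\ge\varepsilon$.*

*Proof.* A normal node moves by at most $2a\le b/2$ during the stage. This gives the first claim in (a), and hence $L(\sigma+2a,a)\subseteq L$ and $U(\sigma+2a,a)\subseteq U$. The rest of (a) follows, as do (b) and the bound $x_i<\mu+5a$. Finally, Lemma 2 gives $\operatorname{ave}_i\ge21da-5da$. ∎

## 4 Properties of random timing

Assumptions 1–3 are in force in this section and the next. Let $\mathcal F_t$ be generated by the seed and by the polls of the normal nodes up to and including time $t$. By Assumption 3, all outputs and all processes $\operatorname{ave}_i$ are predictable.

For $t\in[t_k^i,t_{k+1}^i)$, put
$$\alpha_i(t)=t_k^i+\delta_i,\qquad \beta_i(t)=t_k^i+\ell_k^i .$$
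We call $t_{k+1}^i$ the *pending time* of node $i$. The node is *ready* at time $t$ if $t\ge\alpha_i(t)$.

The history reveals nothing about the current draws except that their polls have not yet occurred. This gives the following two facts. The second is the usual hazard-rate formula for the intensity of a point process [12, Chs. II–III].

**(P1)** Given $\mathcal F_\sigma$, for a finite stopping time $\sigma\ge t_{\rm init}$, the pending times are independent. That of node $i$ is uniform on $[\max\{\sigma,\alpha_i(\sigma)\},\beta_i(\sigma)]$.

**(P2)** For every predictable $\psi\ge0$ that vanishes on $[0,t_{\rm init}]$,
$$\mathbb E\sum_k\psi(t_k^i)=\mathbb E\int_{t_{\rm init}}^\infty\psi(t)\,\frac{\mathbf 1\{i\text{ is ready at }t\}}{\beta_i(t)-t}\,dt .$$

A node that is not ready cannot poll, and the misbehaving nodes know this. They also influence the lengths $\ell_k^i$. The next lemma shows that they still cannot keep the ready periods of different nodes apart. Let
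$$H=3\bar\tau/\eta,\qquad p=(\eta^2/10)^{4/\eta^2}.$$

**Lemma 5.** *Let $\sigma\ge t_{\rm init}$ be a finite stopping time, and let $S\subseteq\mathcal N$ and $t\ge\sigma+H$ be $\mathcal F_\sigma$-measurable. Then*
$$\mathbb P(\text{all nodes of }S\text{ are ready at }t\mid\mathcal F_\sigma)\ge p^{|S|}.$$

*Proof.* For $i\in S$, put
$$g=(\tau_i-\delta_i)/3\ge\eta\tau_i/3,\qquad J=[\delta_i+g,\delta_i+2g],\qquad H_i=3\tau_i/\eta\le H .$$
Call an instant $s$ *good* for $i$ if $s>t$, or if $t-s\in kJ$ for some integer $k\ge1$, where $kJ=\{ky:y\in J\}$.

The intervals $kJ$ and $(k+1)J$ meet when $kg\ge\delta_i+g=\tau_i-2g$. This holds for all $k\ge\lceil3/\eta-2\rceil$. So these intervals cover $[(3/\eta-1)\tau_i,\infty)$, and every $s\le t-H_i+\tau_i$ is good. In particular, the instants that are not good have total length at most $H_i$.

Follow the process in chronological order. For each $i\in S$, inspect the pending time of $i$ at time $t-H_i$, and again at each poll of $i$ in $(t-H_i,t]$. This makes at most $H_i/\delta_i+2\le4/\eta^2$ inspections per node. At any inspection, the earlier inspections add to the history only the pending times of other nodes. The inspected time therefore has the uniform law given in (P1).

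Suppose that all times inspected so far were good. We claim that the support of this law is entirely good or contains a good set of length $g$.

*Case 1: the first inspection of $i$.* The support begins no later than $t-H_i+\delta_i$. Its points within distance $3g$ of its left end are therefore good.

*Case 2: an inspection at a good poll $s\le t$.* Write $t-s=ky$ with $y\in J$. The support contains $s+[\delta_i,\tau_i]$. If $k=1$, all instants of $s+(\delta_i+2g,\tau_i]$ exceed $t$ and are good. If $k\ge2$, consider the instants $s+2y-y'$ with $y'\in J$. They lie in $s+[\delta_i,\tau_i]$, and they are good because
$$t-(s+2y-y')=(k-2)y+y'\in(k-1)J .$$

This proves the claim. Each inspected time is thus good with conditional probability at least $g/(g+H_i)\ge\eta^2/10$, so all are good with probability at least $p^{|S|}$. In that event no $i\in S$ polls in $(t-\delta_i,t]$, and all nodes of $S$ are ready at $t$. ∎

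The next lemma takes the place of simultaneous updates.

**Lemma 6.** *Let $\sigma\ge t_{\rm init}$ be a finite stopping time, and let $S\subseteq\mathcal N$ and $w\ge2H$ be $\mathcal F_\sigma$-measurable. Let $\rho\ge\sigma$ be a stopping time, and let $E_i\subseteq(\sigma,\sigma+w]$, $i\in S$, be predictable sets. Suppose that:*

*(i) every $t\in(\sigma,\sigma+w]$ with $t<\rho$ belongs to some $E_i$;*

*(ii) $\beta_i(t)-t\le4w$ for all such $t$ and all $i\in S$;*

*(iii) if $i\in S$ polls at a time $t\in E_i$, then $\rho\le t$.*

*Then $\mathbb P(\rho\le\sigma+w\mid\mathcal F_\sigma)\ge p^{|S|}/9$.*

*Proof.* All probabilities and expectations are conditional on $\mathcal F_\sigma$. Let $\pi=\mathbb P(\rho\le\sigma+w)$. Let $Y$ count the pairs $(i,t)$ such that $i\in S$ polls at a time $t\in E_i$ with $t\le\rho$. By (iii), all these polls occur at time $\rho$. Simultaneous polls after $t_{\rm init}$ have probability zero, so $\mathbb EY\le\pi$.

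Apply (P2) with $\psi(t)=\mathbf 1\{t\in E_i,\ t\le\rho\}$ and sum over $i\in S$. Let $t\in(\sigma,\sigma+w]$. If $\rho>\sigma+w$ and all nodes of $S$ are ready at $t$, the summed integrand is at least $1/(4w)$, by (i) and (ii). For $t\ge\sigma+w/2$, this event has probability at least $p^{|S|}-\pi$, by Lemma 5. Hence
$$\pi\ge\mathbb EY\ge\frac w2\cdot\frac{p^{|S|}-\pi}{4w},$$
which is the claim. ∎

## 5 Generic misbehavior under random timing

**Lemma 7.** *Use the control law (1), and let $\mathcal G$ be $(F+1,F+1)$-robust. Consider a stage for which $\sigma_0\le\sigma$ are finite stopping times and $a\ge2H$ is $\mathcal F_\sigma$-measurable. Given $\mathcal F_\sigma$, it succeeds with probability at least $p^n/18$.*

*Proof.* By Lemma 4(b), we may assume that the stage is tight. Let $S=L\cup U$, and put $e_i=1$ on $L$ and $e_i=-1$ on $U$. Let $\rho$ be the first time $t\ge\sigma$ at which some $i\in S$ satisfies
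$$u_i(t)=e_i,\qquad \beta_i(t)-t\ge4a.\tag{4}$$
We apply Lemma 6 with $w=a$ and
$$E_i=\{t\in(\sigma,\sigma+a]:e_i\operatorname{ave}_i(t)\ge16da\}.$$

For (i), apply Lemma 3 to the split at time $t$. Suppose that it yields a node $i\in L$, the other case being symmetric. All nodes of $(\mathcal N\setminus L)\cup\mathcal M^+$ have outputs at least $\mu+b/2$. So $t\in E_i$ by Lemma 4(c).

For (ii), take $i\in L$ and $t<\rho$ in the stage.

- If $u_i(t)=1$, then $\beta_i(t)-t<4a$ because (4) fails.
- If $u_i(t)=0$, then $\beta_i(t)-t\le\tau_i\le a$.
- If $u_i(t)=-1$, then $\beta_i(t)-t\le(x_i(t)-\mu)/2<5a/2$, by Lemmas 1(b) and 4(c).

For (iii), a poll of $i$ in $E_i$ sets $u_i=e_i$ and $\ell_k^i\ge4a$, so (4) holds.

Thus $\rho\le\sigma+a$ with probability at least $p^n/9$. On this event, take a node satisfying (4) at $\rho$, say $i\in L$. By (P1), its pending time is at least $\rho+2a$ with conditional probability at least $1/2$. It then ascends throughout $[\rho,\sigma+2a]$, which has length at least $a$. The stage succeeds by Lemma 4(a). ∎

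*Proof of Theorem 1.* Let $\sigma_0\ge t_{\rm init}$ be a finite stopping time with $R(\sigma_0)\ge c$. Define
$$a_k=\frac{R(\sigma_0)}{2(42d)^k}\quad(0\le k\le n-1),\qquad \sigma_k=\sigma_{k-1}+2a_k\quad(1\le k\le n-1).\tag{5}$$
Then $a_{n-1}\ge3\varepsilon/(2\eta)\ge2H$ and $\sigma_{n-1}\le\sigma_0+a_0$.

As long as $L(\sigma_{k-1},a_{k-1})$ and $U(\sigma_{k-1},a_{k-1})$ are nonempty, $[\sigma_{k-1},\sigma_k]$ is a stage with $a=a_k$ and $b=a_{k-1}$. The count $\phi$ starts at $n$ or less, and it is at least $2$ while both sets are nonempty. So at most $n-1$ consecutive successes leave one of the sets empty.

By Lemma 7, it follows that $R(\sigma_0+a_0)\le R(\sigma_0)-a_{n-1}$ with conditional probability at least $(p^n/18)^{n-1}$. Since $d\le n$,
$$\mathbb E\big[R(\sigma_0)-R(\sigma_0+a_0)\mid\mathcal F_{\sigma_0}\big]\ge a_0/K,\qquad K:=(756\,n\,p^{-n})^{n-1}.\tag{6}$$

Call $[\sigma_0,\sigma_0+a_0]$ an *epoch*. Start the first epoch at $t_{\rm init}$, and run epochs consecutively as long as $R\ge c$ at their start. The total decrease of $R$ is at most $R(0)$. Summing (6) therefore bounds the expected total length of the epochs by $KR(0)$. Each epoch lasts at least $c/2$, so almost surely there are finitely many. After the last one, $R<c$. This proves the first part.

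For the converse we use the construction of [2]. Let $S_1,S_2$ violate the second part of Definition 1, and set $\mathcal M=X(S_1)\cup X(S_2)$. Then $|\mathcal M|\le F$, and both $S_1$ and $S_2$ contain normal nodes. Start $S_1$ at $0$, $S_2$ at $R_0$ and all other nodes at $R_0/2$. Keep $\mathcal M$ at rest. A normal node in $S_1$ or $S_2$ has at most $F$ neighbors outside its own set. It therefore discards every value different from its own, and it never moves. ∎

*Proof of Theorem 2.* We may assume that $R(0)\ge2\varepsilon$. Consider the first time $\sigma\ge t_{\rm init}$ at which $R(\sigma)\ge2\varepsilon$ and there are normal nodes $r,s$ with
$$x_r(\sigma)=x_m(\sigma),\qquad x_s(\sigma)=x_M(\sigma),\qquad u_r(\sigma)=u_s(\sigma)=0 .$$
We say that a *stall* begins at $\sigma$. It ends at the first time $\rho$ at which $r$ or $s$ starts to move. Later stalls are defined in the same way, starting from the end of the previous one.

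Outside the stalls, for $t\ge t_{\rm init}$ and while $R\ge2\varepsilon$, either all nodes at the minimum ascend or all nodes at the maximum descend. Then $R$ decreases at rate at least $1$, so these times have total length at most $R(0)$. It remains to bound the length and the number of the stalls.

*Length of a stall.* During a stall, $r$ and $s$ remain extreme, by Lemma 1(c). At any instant, consider $2F+1$ common nodes given by Assumption 4. Either $F+1$ of them have outputs at least $(x_m+x_M)/2$, or $F+1$ have outputs at most this value. In the first case none of them is $r$, so they are neighbors of $r$. Lemma 2 with $h=0$ then gives $\operatorname{ave}_r\ge\varepsilon$. In the second case $\operatorname{ave}_s\le-\varepsilon$.

Apply Lemma 6 with $S=\{r,s\}$ and $w=2H$, where $E_r$ and $E_s$ are defined by these two inequalities. Condition (ii) holds because a node at rest has $\beta_i(t)-t\le\bar\tau$. Hence an ongoing stall ends within time $2H$ with conditional probability at least $p^2/9$. Its conditional expected length is at most $18H/p^2$.

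*Number of stalls.* Every stall ends with a node ascending from the minimum or descending from the maximum. Suppose that $i$ starts to ascend from the minimum level $\mu$. At its next poll, $x_i\ge\mu+\delta_i$. Any later descent has $\lambda\ge\tau_i$, so by Lemma 1(b) it stays at or above $\mu+3\tau_i$. Hence $x_i\ge\mu+\delta_i$ from that poll on.

Successive departures of $i$ from the minimum thus occur at levels at least $\delta$ apart, and the same holds at the maximum. The two extremes together travel at most $R(0)$. Since $\eta\varepsilon/(4d)\le\delta\le R(0)/2$, the number of stalls is at most
$$n\left(\frac{R(0)}\delta+2\right)\le\frac{8ndR(0)}{\eta\varepsilon}.$$

Combining these bounds with $H=3\varepsilon/(4\eta\underline d)$ gives
$$\mathbb E\,T(2\varepsilon)\le t_{\rm init}+R(0)+\frac{108}{\eta^2p^2}\,n\,\frac d{\underline d}\,R(0).\qquad∎$$

*Proof of Theorem 3.* The converse is proved as in Theorem 1, since the frozen nodes there have $\operatorname{ave}_i=0$. For the direct part, put
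$$w=\max\{2H,\varepsilon,R(0)\},\qquad\gamma=2^{-(2w/\delta+2)},\qquad\kappa=\min\{\gamma/(8d),\ \delta/w\}.$$
By Lemma 1(a), all $\ell_k^i$ are at most $w$.

Fix $\sigma_0\ge t_{\rm init}$ with $R(\sigma_0)>0$, and use the notation of Section 3. By Lemma 1(b), what remains of a descent within one polling interval at most halves $x_i-\mu$. An interval of length $2w$ meets at most $2w/\delta+2$ polling intervals of node $i$. Therefore
$$x_i(t')-\mu\ge\gamma\,(x_i(t)-\mu)\qquad\text{for }\sigma_0\le t\le t'\le t+2w.\tag{7}$$

Let $\sigma\ge\sigma_0$ and $b\le R(\sigma_0)/2$ be such that $L=L(\sigma,b)$ and $U=U(\sigma,b)$ are nonempty. By (7), the nodes of $\mathcal N\setminus L$ stay at or above $\mu+\gamma b$ on $[\sigma,\sigma+2w]$. For $i\in L$, let
$$E_i=\Big\{t\in(\sigma,\sigma+w]:\ x_i(t)-\mu\ge\frac{\gamma b}{2d}\ \text{ or }\ \operatorname{ave}_i(t)\ge\frac{\gamma b}2\Big\}.$$
Define $E_i$ symmetrically for $i\in U$. These sets cover $(\sigma,\sigma+w]$, by Lemma 3 applied to the split at time $t$ and Lemma 2 with $y=\gamma b$.

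Let $\rho$ be the first time at which some $i\in L\cup U$ polls in $E_i$. By Lemma 6, $\rho\le\sigma+w$ with conditional probability at least $p^n/9$. Suppose that this happens, say with $i\in L$. Either $x_i(\rho)\ge\mu+\kappa b$ already, or $i$ ascends for a time at least $\min\{\delta,\gamma b/(8d)\}\ge\kappa b$. In both cases $x_i\ge\mu+\kappa b$ at some instant of $[\sigma,\sigma+2w]$. By (7),
$$\phi(\sigma+2w,\gamma\kappa b)<\phi(\sigma,b).$$

Start from $\sigma=\sigma_0$ and $b=R(\sigma_0)/2$, and iterate at most $n-1$ times, as in the proof of Theorem 1. This gives
$$\mathbb E\big[R(\sigma_0+2w(n-1))\mid\mathcal F_{\sigma_0}\big]\le\Big(1-\tfrac12(\gamma\kappa p^n/9)^{n-1}\Big)R(\sigma_0).$$
So $\mathbb ER(t)$ decays exponentially. Since $x_m$ and $x_M$ are monotone, they almost surely have the same limit. ∎

## 6 Misbehavior under arbitrary timing

Without randomness, we need one and the same node to be pulled inward throughout a stage.

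*Proof of Theorem 4.* We show that every stage succeeds. By Lemma 4(b), it suffices to consider a tight one.

In case (a), apply Definition 1 to $L$ and $U$ in the normal subgraph. In case (b), apply Lemma 3 to the split at the initial time $\sigma$. In that case all outputs are 1-Lipschitz, so those of $\mathcal M^+$ stay at or above $\mu+b-2a\ge\mu+b/2$.

In both cases we obtain, up to symmetry, a node $i\in L$ with $F+1$ neighbors whose outputs are at least $\mu+b/2$ throughout the stage. By Lemma 4(c), each poll of $i$ in the stage sets $u_i=1$. Let $h=x_i(\sigma)-\mu<3a$.

- If $u_i(\sigma)=1$, the node ascends for time $2a$.
- If $u_i(\sigma)=0$, it polls within time $\tau_i\le a$ and then ascends for time at least $a$.
- If $u_i(\sigma)=-1$, it polls after a time $v\le h/2$, by Lemma 1(b). It ends the stage at $\mu+h-v+(2a-v)\ge\mu+2a$.

By Lemma 4(a), the stage succeeds.

If $R(\sigma_0)\ge B\varepsilon$, the numbers in (5) satisfy $a_{n-1}\ge\varepsilon/2\ge\bar\tau$. Thus every epoch of length $a_0$ lowers $R$ by at least $a_{n-1}=a_0/B$. Summing over the epochs gives $T(B\varepsilon)\le t_{\rm init}+BR(0)$.

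For the converse of (b), use the construction in the proof of Theorem 1. A node that mistakes every reading for its own state stays at rest, so data acquisition errors suffice.

For the converse of (a), we adapt the attack of [4,5]. Choose disjoint nonempty sets $L,U\subseteq\mathcal N$ in which every node has at most $F$ normal neighbors outside its own set. Start $L$ at $0$, $U$ at $R_0$ and the other normal nodes at $R_0/2$.

For $i\in L\cup U$, consider the schedule that the timing rule produces when $\operatorname{ave}_i=0$ at every poll. It is a fixed sequence shifted by $t_0^i$. For activation times outside a countable union of hyperplanes, these schedules are pairwise disjoint. Their union is locally finite.

Activate $\mathcal M$ at time $0$. Let its nodes follow, and output, a piecewise linear trajectory that equals $0$ at the scheduled polls of $L$ and $R_0$ at those of $U$. By induction over the polls, each node of $L\cup U$ reads at most $F$ values different from its own. It discards them, obtains $\operatorname{ave}_i=0$ and keeps its schedule. Hence $R(t)\equiv R_0$. ∎

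## 7 Examples

Throughout this section $F\ge1$ and the control law is (1).

*Random versus deterministic timing.* The complete graph on $2F+1$ nodes satisfies Assumption 4. Under Assumptions 1–3 it therefore reaches accuracy $2\varepsilon$. If $F$ nodes misbehave, however, the normal subgraph has only $F+1$ nodes and is not $(F+1)$-robust. Every deterministic timing rule can then be held at an arbitrarily large disagreement. The smallest instance is a triangle with one misbehaving node.

*The constants in Theorem 2 are optimal.* On the same graph, let all nodes be normal. Put $F$ nodes at $-y$, one at $0$ and $F$ at $y$, where $0<y<\varepsilon$. Every node has $|\operatorname{ave}_i|\le y$, so $R(t)\equiv2y$. Thus $2\varepsilon$ cannot be lowered.

On the complete graph with $2F$ nodes, two groups of $F$ nodes placed at different values never move. Thus $2F+1$ cannot be lowered in Assumption 4.

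*The error in Theorems 1 and 4 must grow with $n$.* Take a layer $V_0$ of $k+F$ nodes and layers $V_1,\dots,V_k$ of $3F+1$ nodes each. The directed edges are as follows.

- The nodes of $V_k$ read one another.
- For $0\le l<k$, the nodes of $V_l$ read all of $V_{l+1}$.
- For $1\le l<k$, they also read all of $V_0$.

Delete any $F$ or fewer nodes. In the remaining graph, a nonempty set $S$ with $X(S)=\emptyset$ that meets $V_l$, $l<k$, must meet $V_{l+1}$. So it meets $V_k$, and it then contains a strict majority of what remains of $V_k$. Two such sets intersect. Hence the condition of Theorem 4(a) holds for every $\mathcal M$. This also implies $(F+1,F+1)$-robustness, as one sees by deleting $X(S_1)\cup X(S_2)$ from a violating pair.

Now let all nodes be normal and active at time $0$. Put $V_l$ at $-y_l$, where
$$y_0=0,\qquad y_1=\frac{\varepsilon}{2F+2},\qquad y_{l+1}=\Big(1+\frac{k}{2F+1}\Big)y_l\quad(l\ge1).$$
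On $V_0$ we have $|\operatorname{ave}_i|=(2F+1)y_1<\varepsilon$, and on $V_k$ we have $\operatorname{ave}_i=0$. On every other layer,
$$\operatorname{ave}_i=ky_l-(2F+1)(y_{l+1}-y_l)=0 .$$
So no node moves, and $R(t)\equiv y_k=\varepsilon\,e^{\Theta(n\log n)}$ for fixed $F$. Over directed graphs, with $F$ and $\eta$ fixed, the accuracy bounds of Theorems 1 and 4 therefore have the correct worst-case order in the exponent.

## 8 Conclusions

For the protocol of [1], the extra connectivity demanded by asynchrony is due to predictable polling. Against causal misbehavior, random polling restores the synchronous graph condition without a common clock or simultaneous updates. It also replaces $3F+1$ common neighbors and accuracy $3\varepsilon$ by the optimal values $2F+1$ and $2\varepsilon$.

The analysis requires delay-free readings, and the randomized results require that polls are not announced in advance. The delayed settings of [9,10] are therefore not covered. The constants $K$ and $C$ and the rate in Theorem 3 have not been optimized. It would be of interest to determine which link-dependent delays preserve the benefit of random polling.
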